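\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\td}{\vartheta_d}
\newcommand{\tf}{\vartheta_f}
\newcommand{\es}{\epsilon_*}
\newcommand{\DT}{\Delta T}
\newcommand{\barDT}{\overline{\Delta T}}

\title{The Exact Probability of Success at the Noise Floor:\\
Nonconvex Minimization at Order One and at Orders Above Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best probability with which an algorithm can find a $q$-th order approximate minimizer when the requested tolerance is close to the limit set by bounded noise in the derivatives. The results cover $q=1$ and every $q\ge3$. They hold in the limit of small noise, for algorithms that know the problem's constants, and in the worst case over the dimension, the initial gap and the lower-order Lipschitz constants. Write the $q$-th order tolerance as $c^{1/q}\es$, where $\es$ is an explicit multiple of the $q$-th root of the derivative noise level. If function values are absent or sufficiently noisy, the best probability is $0$, $\sqrt{1-c^{-2}}$, $c/2$ or $1$, according as $c$ lies in $(0,1]$, $[1,\sqrt2]$, $[\sqrt2,2]$ or $[2,\infty)$. A randomized trust-region method approaches this probability in $\calO(\es^{-(q+1)})$ evaluations, and no number of evaluations gives more. If the noise in function values is positive but sufficiently small, and the number of evaluations may not depend on the dimension, the best probability instead jumps from $0$ to $1$ at $c=1$.
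\end{abstract}

\section{Introduction}

What happens to a minimization problem when the requested accuracy reaches the level at which noise takes over? One might expect a single threshold, above which the problem can be solved and below which it cannot. We show that there may instead be a whole interval of tolerances on which it can be solved with a definite probability, and that neither restarts nor additional evaluations can raise this probability.

Our starting point is the work of Bellavia, Gurioli, Morini and Toint \cite{BGMT}. They study a trust-region method for $q$-th order approximate minimizers when function values and derivatives carry irreducible errors of sizes $\tf$ and $\td$. Their method needs $\calO(\epsilon^{-(q+1)})$ evaluations, and they conclude that it can be expected to reach the tolerance $\epsilon$, in the worst case, only if
\begin{equation}\label{source}
\epsilon\gtrsim\max\big[\tf^{1/(q+1)},\,\td^{1/q}\big].
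\end{equation}
They also observe that noise in function values is the more restrictive of the two. This leaves open which part of \eqref{source} is due to the method and which to the problem.

Accuracy guarantees under irreducible noise have since been obtained for other first- and second-order methods; see \cite{CBS}, which also tests their tightness numerically, and the review \cite{BCS}. Function values can be dispensed with altogether \cite{GJT,LW}. As for lower bounds, Jin et al.\ \cite{Jin} find, up to constant factors, the noise in function values that prevents the identification of second-order points. Shyam and Bullins \cite{SB} bound the number of biased stochastic evaluations needed to reach a gradient norm of the order of the bias. The examples of \cite{CGT} show that high-order complexity bounds are sharp for a particular noiseless algorithm. The result closest to ours concerns $q=1$. The usual analysis of biased gradient descent \cite{AS} gives $\E\|\nabla f\|^2\le\td^2+o(1)$ at a random iterate, so that $\|\nabla f\|\le c\td$ with probability at least $1-c^{-2}-o(1)$. We know of no earlier determination of the optimal probability, at any order.

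\medskip\noindent{\bf Contributions.}
Let $q=1$ or $q\ge3$, let $L$ be the Lipschitz constant of the $q$-th derivative, and define
\begin{equation}\label{epsstar}
\es=\td\quad(q=1),\qquad
\es=\frac{q}{q^2-1}\Big[(q-1)\,(q+1)!\,L^{q-1}\td\Big]^{1/q}\quad(q\ge3),
\end{equation}
\begin{equation}\label{law}
p(c)=\begin{cases}0&\text{if }0<c\le1,\\ \sqrt{1-c^{-2}}&\text{if }1\le c\le\sqrt2,\\ c/2&\text{if }\sqrt2\le c\le2,\\ 1&\text{if }c\ge2.\end{cases}
\end{equation}
Set $\vartheta_*=\td^2$ if $q=1$ and $\vartheta_*=\td$ if $q\ge3$. Let the $q$-th order tolerance be $c^{1/q}\es$, with proportional lower-order tolerances given in \eqref{tols}. We prove the following as $\td\to0$, in the worst case over the dimension, the initial gap and the lower-order Lipschitz constants.
\begin{itemize}
\item If $\tf\gg\vartheta_*$, the optimal probability of success is $p(c)$. It is approached in $\calO(\es^{-(q+1)})$ evaluations without function values (Theorem~\ref{th:upper}), and cannot be exceeded with any number of evaluations (Theorem~\ref{th:lower}). Deterministic algorithms can guarantee success if $c>2$ and cannot if $c<2$.
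\item If $\tf\ll\vartheta_*$, a deterministic algorithm succeeds for every $c>1$ with a number of evaluations independent of the dimension (Theorem~\ref{th:values}). If $c<1$ and $\tf>0$, no such number of evaluations gives a probability of success bounded away from zero (Theorem~\ref{th:dimension}).
\end{itemize}
Thus noise in function values raises the tolerance that can be guaranteed at dimension-independent cost by a factor of at most $2^{1/q}$, and this factor is attained.

Unlike the method of \cite{BGMT}, our algorithms use the Lipschitz constants. They also solve polynomial subproblems globally, and only evaluations are counted. Order two is not covered.

\medskip\noindent{\bf Outline.}
Section~\ref{s:setting} describes the problem. Section~\ref{s:alg} presents the algorithms and Section~\ref{s:lower} the matching examples. Section~\ref{s:concl} lists the remaining questions. One technical proof is given in the appendix.

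\medskip\noindent{\bf Basic notations.}
Vector norms are Euclidean. A symmetric tensor $S$ of order $\ell$ has norm $\max_{\|v\|=1}|S[v]^\ell|$, which is also its norm as a multilinear form. The smallest eigenvalue of a symmetric matrix $H$ is $\lambda_{\min}[H]$. The flat torus $\R^m/2\pi\mathbb{Z}^m$ is denoted by $\T^m$, and ``smooth'' means $C^\infty$.

\section{High-Order Optimality and Noisy Evaluations}\label{s:setting}

We minimize $f:\R^n\to\R$, starting from the origin, under the following assumptions.

\smallskip\noindent{\bf AS.1:} $f$ is $q$ times continuously differentiable, where $q=1$ or $q\ge3$.

\smallskip\noindent{\bf AS.2:} for $1\le j\le q$, $\nabla^jf$ is Lipschitz on $\R^n$ with constant $L_j>0$. We write $L=L_q$.

\smallskip\noindent{\bf AS.3:} $f(0)-\inf f\le\Gamma$.

\smallskip\noindent{\bf AS.4:} an evaluation at $x$ returns a number $\overline f(x)$ and symmetric tensors $\overline{\nabla^\ell f}(x)$, which are fixed functions of $x$ satisfying
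\[
|\overline f(x)-f(x)|\le\tf,\qquad \|\overline{\nabla^\ell f}(x)-\nabla^\ell f(x)\|\le\td\quad(1\le\ell\le q),
\]
where $\td>0$ and $\tf\ge0$.

\smallskip
A \emph{problem} is a function together with its evaluations. An \emph{algorithm} knows $n$ and all the constants above. It evaluates at adaptively chosen points, may use random numbers, and returns a point $\tilde x$ and a radius $\delta\in(0,1]$. A run that does not terminate is a failure. Probabilities refer to the algorithm's random numbers. Since an evaluation satisfying AS.4 meets every accuracy request allowed in \cite{BGMT}, our lower bounds also apply to the dynamic accuracy framework of that paper.

The Taylor decrement and the optimality measure of order $j$ are
\[
\DT_j(x,s)=-\sum_{\ell=1}^j\frac1{\ell!}\nabla^\ell f(x)[s]^\ell,\qquad
\phi_j^\delta(x)=\max_{\|s\|\le\delta}\DT_j(x,s),
\]
and $\barDT_j$ is the decrement formed with the inexact derivatives. Following \cite{CGT,BGMT}, $x$ is a $q$-th order $(\epsilon,\delta)$-approximate minimizer if $\phi_j^\delta(x)\le\epsilon_j\delta^j/j!$ for $1\le j\le q$. We say that $(x,\delta)$ is a \emph{success at level $c$} if this holds with
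\begin{equation}\label{tols}
\epsilon_j=\frac{(q+1)L_j}{(j+1)L}\,c^{1/q}\es .
\end{equation}
In particular, success requires
\begin{equation}\label{top}
\phi_q^\delta(x)\le c^{1/q}\es\,\frac{\delta^q}{q!},
\end{equation}
which for $q=1$ reads $\|\nabla f(x)\|\le c\td$. Our lower bounds use only \eqref{top}, so they hold for any choice of the lower-order tolerances.

The constant in \eqref{epsstar} comes from the elementary identity
\begin{equation}\label{inf}
c^{1/q}\es=\inf_{t>0}\ \frac{q!}{t^q}\Big[c\,\td\,t+\frac{L\,t^{q+1}}{(q+1)!}\Big].
\end{equation}
For $q\ge3$ the infimum is attained at
\begin{equation}\label{deltac}
\delta_c=\big[(q-1)(q+1)!\,c\,\td/L\big]^{1/q},\qquad\text{and}\qquad c^{1/q}\es=\frac{qL\delta_c}{q^2-1}.
\end{equation}

\section{Trust-Region Algorithms at the Noise Floor}\label{s:alg}

In this section, the constants in $\calO(\cdot)$ and the thresholds meant by ``$\td$ small enough'' may depend on $q$, $c$, the $L_j$, $\Gamma$ and the parameters $h$ and $\eta$. They never depend on $n$.

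\subsection{A model with an unknown tilt}

Fix $c>0$ and $h\in(0,1]$. Our algorithms use the constant radius
\begin{equation}\label{radius}
\delta=h\td/L\quad(q=1),\qquad \delta=\delta_c\quad(q\ge3).
\end{equation}
On so small a ball, the only significant evaluation error is that of the gradient. At a point $x$, we describe it by the unknown vector
\[
\xi=\big(\overline{\nabla f}(x)-\nabla f(x)\big)/\td,\qquad\|\xi\|\le1.
\]
From one evaluation at $x$ we can form the functions
\[
D(d)=\frac1{\td\delta}\Big[\barDT_q(x,\delta d)-\td\|\delta d\|^2-\frac{L\|\delta d\|^{q+1}}{(q+1)!}\Big],\qquad
F(z)=\max_{\|d\|\le1}\big[D(d)+z^Td\big].
\]
The function $F$ is convex, nonnegative and $1$-Lipschitz.

\begin{lemma}\label{l:model}
Suppose that AS.1--AS.4 hold and that $\td$ is small enough. Then
\begin{equation}\label{decrease}
f(x)-f(x+\delta d)\ge\td\delta\,\big[D(d)+\xi^Td\big]\qquad\text{for }\|d\|\le1.
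\end{equation}
Moreover, $(x,\delta)$ is a success at level $c$ whenever $F(\xi)\le c-h$.
\end{lemma}

\begin{proof}
We may assume that $\delta\le h/4$. For $\|s\|\le1$, AS.4 gives
\[
\big|\DT_q(x,s)-\barDT_q(x,s)-\td\,\xi^Ts\big|\le\td\sum_{\ell\ge2}\frac{\|s\|^\ell}{\ell!}\le\td\|s\|^2 .
\]
Taylor's theorem gives $f(x)-f(x+s)\ge\DT_q(x,s)-L\|s\|^{q+1}/(q+1)!$, and \eqref{decrease} follows. The displayed estimate also yields
\[
\phi_q^\delta(x)\le\td\delta\,[F(\xi)+2\delta]+\frac{L\delta^{q+1}}{(q+1)!}.
\]
Let $F(\xi)\le c-h$. If $q=1$, the right-hand side is at most $\td\delta(c-h+2\delta+h/2)\le c\td\delta$, as required. If $q\ge3$, \eqref{top} follows from \eqref{inf} and \eqref{deltac}, and in particular $\phi_q^\delta(x)=\calO(\delta^{q+1})$. For $j<q$ we then have
\[
\phi_j^\delta(x)\le\phi_q^\delta(x)+\sum_{\ell=j+1}^q\frac{L_{\ell-1}\delta^\ell}{\ell!}
\le\frac{L_j\delta^{j+1}}{(j+1)!}+\calO(\delta^{j+2}).
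\]
By \eqref{tols} and \eqref{deltac}, $\epsilon_j\delta^j/j!=\frac q{q-1}L_j\delta^{j+1}/(j+1)!$, which is larger for small $\td$.
\end{proof}

\subsection{A randomized algorithm without function values}

The next algorithm tilts the model by a vector $z_k$ and chooses its step at random among the global maximizers of the tilted model. It accepts the step with a probability that depends on the tilt. A random choice between two opposite steps is used for negative curvature in \cite{LW}, and returning a random iterate is a device of \cite{GL}.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 3.1: Tilted trust-region algorithm}
\begin{description}
\item[Step 0: Initialization.] The parameters $a\in(1,2]$, $h\in(0,1]$, $N\ge1$ and the radius \eqref{radius} are given. Set $\mu=a^2-1$, $x_0=0$ and $k=0$.
\item[Step 1: Tilt.] Evaluate the derivatives at $x_k$, form $D_k$ and $F_k$, and let $z_k$ minimize $F_k(z)+\frac h2\|z\|^2$ over $\R^n$.
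\item[Step 2: Step computation.] Draw $d_k$ from a finitely supported distribution with mean $-hz_k$ on the maximizers of $D_k(d)+z_k^Td$ over $\|d\|\le1$.
\item[Step 3: Acceptance.] Set
\[
\lambda_k=\begin{cases}1&\text{if }F_k(z_k)>2h,\\ 0&\text{if }F_k(z_k)\le2h\text{ and }\|z_k\|\le a-1,\\ \mu/(\|z_k\|^2+\mu)&\text{otherwise.}\end{cases}
\]
With probability $\lambda_k$, independently of $d_k$, set $x_{k+1}=x_k+\delta d_k$. Otherwise set $x_{k+1}=x_k$.
\item[Step 4: Termination.] Increment $k$. If $k<N$, go to Step~1. Otherwise return $\delta$ and $x_i$, where $i$ is uniform in $\{0,\dots,N-1\}$.
\end{description}}}
\end{center}

Step~2 is well defined. Indeed $-hz_k\in\partial F_k(z_k)$, and the subdifferential of the maximum of a compact family of affine functions is the convex hull of the active slopes \cite{HL}.

\begin{lemma}\label{l:drift}
Under the assumptions of Lemma~\ref{l:model}, let $\xi_k$ be the vector $\xi$ at $x_k$ and let $I_k$ be the indicator of the event $F_k(\xi_k)\le a+2h$. Then
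\[
\E\big[f(x_k)-f(x_{k+1})\mid x_0,\dots,x_k\big]\ge\td\delta\,\frac{h\mu}2\Big(1-\frac{I_k}{p(a)}\Big).
\]
\end{lemma}

\begin{proof}
We drop the index $k$ and write $b=\|z\|$ and $p=p(a)$. Every possible $d$ satisfies $D(d)+\xi^Td=F(z)+(\xi-z)^Td$. By \eqref{decrease}, the expected decrease is therefore at least $\td\delta\,G$, where
\[
G=\lambda\big[F(z)+h\,z^T(z-\xi)\big].
\]
Note that $z^T(z-\xi)\ge b^2-b\ge-1/4$. If $F(z)>2h$, then $G\ge7h/4\ge h\mu/2$ and we are done.

Suppose now that $F(z)\le2h$. Then $F(\xi)\le2h+\|z-\xi\|$, so that $I=1$ whenever $\|z-\xi\|\le a$. If $b\le a-1$, we thus have $I=1$ and $G=0$, and the claim holds because $p\le1$. If $b>a-1$, then
\[
G\ge\frac{h\mu}2\cdot\frac{2z^T(z-\xi)}{b^2+\mu}.
\]
When $I=0$, we have $2z^T(z-\xi)=b^2+\|z-\xi\|^2-\|\xi\|^2\ge b^2+\mu$, as required. When $I=1$, it suffices to show that $2(b^2-b)/(b^2+\mu)\ge1-1/p$, that is,
\[
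(1+p)b^2-2pb+(1-p)\mu\ge0 .
\]
If $a\le\sqrt2$, this quadratic in $b$ has discriminant $4p^2-4(1-p^2)\mu=0$. If $a\ge\sqrt2$, then $p=a/2$, the quadratic vanishes at $b=a-1$, and its vertex $a/(2+a)$ is at most $a-1$. In both cases it is nonnegative for $b\ge a-1$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $c>0$ and $\eta>0$. If $\td$ is small enough, there is an algorithm that uses no function values, makes $\calO(\es^{-(q+1)})$ evaluations, and succeeds at level $c$ with probability at least $p(c)-\eta$ on every problem satisfying AS.1--AS.4. If $c>2$, it can be chosen to be deterministic and always successful.
\end{theorem}

\begin{proof}
There is nothing to prove if $c\le1$. Note that $\td\delta$ is a constant multiple of $\es^{q+1}$.

If $1<c\le2$, choose $h$ such that $a=c-3h>1$ and $p(a)\ge p(c)-\eta/2$. By Lemma~\ref{l:model}, $(x_k,\delta)$ is a success when $I_k=1$. Summing the inequality of Lemma~\ref{l:drift} and using AS.3 gives
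\[
\frac1N\sum_{k<N}\E I_k\ge p(a)\Big(1-\frac{2\Gamma}{h\mu\td\delta N}\Big),
\]
so $N=\lceil4\Gamma/(\eta h\mu\td\delta)\rceil$ suffices.

If $c>2$, take $h=\min[1,(c-2)/2]$. Move from $x$ to $x+\delta d$ as long as some $d$ in the unit ball satisfies $D(d)-\|d\|>h$. By \eqref{decrease}, there are at most $\Gamma/(h\td\delta)$ moves. At the last point, $F(\xi)\le2+h\le c-h$.
\end{proof}

\subsection{Using accurate function values}

Accurate function values reveal the component of $\xi$ along any chosen direction. The perceptron argument \cite{Nov} shows that a bounded number of directions per iteration is enough.

\begin{theorem}\label{th:values}
Let $c>1$. There is $\kappa>0$, depending only on $c$ and $L$, with the following property. If $\td$ is small enough and $\tf\le\kappa\vartheta_*$, a deterministic algorithm succeeds at level $c$ on every problem satisfying AS.1--AS.4. It makes $\calO(\td^{-2})$ evaluations if $q=1$ and $\calO(\td^{-2-1/q})$ if $q\ge3$.
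\end{theorem}

\begin{proof}
Let $h=\min[1,(c-1)/2]$. We first estimate $\nabla f(x)^Tv$ to within $h\td/4$, for a given unit vector $v$. If $q=1$, a forward difference with step $r=h\td/(4L)$ has error at most $Lr/2+2\tf/r$, which suffices when $\tf\le h^2\td^2/(64L)$. If $q\ge3$, take $r=h/8$ and use
\[
\nabla f(x)^Tv=\frac{f(x+rv)-f(x)}r-\int_0^r\Big(1-\frac tr\Big)\nabla^2f(x+tv)[v]^2\,dt .
\]
Replace $f$ by $\overline f$, and the Hessian by its inexact value at the nearest node of a grid of mesh at most $\td/L_2$. This takes $\calO(1/\td)$ evaluations. The error is at most $2\tf/r+\td r$, which suffices when $\tf\le h^2\td/128$. In both cases we can therefore estimate $\xi^Td$ to within $h/4$ for any $\|d\|\le1$.

At each new iterate $x$, set $z=0$ and repeat the following. If $F(z)\le h$, return $(x,\delta)$. Otherwise choose $d$ in the unit ball with $D(d)+z^Td>h$, and let $t$ be the estimate of $\xi^Td$. If $D(d)+t\ge h/2$, move to the new iterate $x+\delta d$. If not, replace $z$ by $z-hd/4$.

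By \eqref{decrease}, each move decreases $f$ by at least $h\td\delta/4$. When $z$ is replaced, we have $D(d)+\xi^Td<3h/4$. Hence $(z-\xi)^Td>h/4$, and $\|z-\xi\|^2$ decreases by at least $h^2/16$. There are thus at most $16/h^2$ replacements per iterate, which gives the evaluation bounds. Also $\|z-\xi\|\le1$ throughout, so that $F(\xi)\le h+1\le c-h$ at termination, and Lemma~\ref{l:model} applies.
\end{proof}

\section{Matching Lower Bounds}\label{s:lower}

Our examples have the form $f=g+\td\psi$, where $g$ is known to the algorithm and $\psi$ is concealed by the noise. We construct the two parts in turn.

\subsection{A hidden oscillation}

Let $\rho\in(0,1]$ and $m\ge2$. We call a finite set $\calD\subset\R^m$ of unit vectors \emph{$\rho$-balanced} if there is a unit vector $e$ such that the average of $\calD$ is $\rho e$ and $e^Tv=\rho$ for all $v\in\calD$. An example in the plane is
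\begin{equation}\label{planar}
\calD=\big\{(\rho,\pm\sqrt{1-\rho^2})\big\}.
\end{equation}
The next proof uses the classical pyramid construction for differential inclusions; see \cite{DM}.

\begin{lemma}\label{l:osc}
Let $c\in(1,2)$, $\rho=\min[1,\sqrt{c^2-1}]$ and $\eta>0$, and let $\calD\subset\R^m$ be $\rho$-balanced. There are a smooth function $u:\T^m\to\R$ and a vector $b\in\R^m$ such that $\|\nabla u-b\|\le1$ everywhere and $-\nabla u\in c\calD$ on a set of relative volume at least $1-p(c)-\eta$.
\end{lemma}

\begin{proof}
Let $\alpha=\rho(c-\rho)$. This equals $c-1$ or $\rho/(c+\rho)$, so it lies in $(0,1)$. Let $\mathcal B$ be the closed unit ball centred at $\alpha e$. It contains the origin. It also contains $c\calD$, because
\[
\|cv-\alpha e\|^2=(c\rho-\alpha)^2+c^2(1-\rho^2)=\rho^4+c^2(1-\rho^2)=1\qquad(v\in\calD).
\]
Take $\beta\in(0,1-\alpha)$ and an orthonormal basis $(e_j)$ of $e^\perp$. For small $\zeta>0$, the vectors $-\beta e\pm\zeta e_j$ lie in $\mathcal B$. Let $S$ consist of these vectors and of $c\calD$. Its convex hull contains $c\rho e$, and hence a neighbourhood of the origin. The Lipschitz function
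\[
u_0(y)=\max\Big[0,\,1-\max_{s\in S}s^Ty\Big]
\]
is therefore supported on a bounded polytope $\Pi$, and $-\nabla u_0\in S$ almost everywhere in $\Pi$. On $S$, the product $e^Ts$ takes only the values $c\rho$ and $-\beta$. Since $\int e^T\nabla u_0=0$, the proportion of $\Pi$ on which $-\nabla u_0\in c\calD$ is $\beta/(\beta+c\rho)$. As $\beta\uparrow1-\alpha$, this tends to
\[
1-\frac{c\rho}{1+\rho^2}=1-p(c).
\]

By Vitali's covering theorem, finitely many disjoint sets $y_i+r_i\Pi\subset(0,2\pi)^m$ fill as large a proportion of this cube as we wish. The function $\sum_ir_iu_0((y-y_i)/r_i)$ is piecewise affine, and its gradient lies in $-\mathcal B$. Mollifying it keeps the gradient in this convex set, and changes the gradient only on a set of arbitrarily small volume. The periodic extension of the result is the required $u$, with $b=-\alpha e$.
\end{proof}

\subsection{Curved valleys}

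For $q\ge3$, an algorithm could try to make the slope of $\td\psi$ negligible by returning a large radius. A curved valley prevents this. Along its floor $g$ is constant, so the Taylor decrement of $g$ equals the Taylor remainder, which grows with the radius.

\begin{lemma}\label{l:valley}
Let $q\ge3$, and let $K,\sigma,c,c',L'$ be positive with $c'L'^{\,q-1}>cL^{q-1}$. Let $f=g+\td\psi$, where $g$ and $\psi$ are smooth on $\R^n$ and
\[
\|\nabla^\ell g\|\le K\quad(2\le\ell\le q+2),\qquad\|\nabla^\ell\psi\|\le K\quad(1\le\ell\le q+1).
\]
If $\td$ is below a threshold depending only on $q,K,\sigma,c,c',L,L'$, then \eqref{top} fails at $x$ for every $\delta\in(0,1]$ in each of the following cases.
\begin{itemize}
\item[(a)] $\|\nabla g(x)\|\ge\sigma$ or $\lambda_{\min}[\nabla^2g(x)]\le-\sigma$.
\item[(b)] $g$ is constant along a unit-speed curve $\gamma:[0,1]\to\R^n$ with $\gamma(0)=x$ and $\|\gamma''\|\le K$, and $\tau=\gamma'(0)$ satisfies
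\[
\nabla^{q+1}g(x)[\tau]^{q+1}\ge L',\qquad-\nabla\psi(x)^T\tau\ge c'.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\epsilon=c^{1/q}\es$, which tends to zero with $\td$.

(a) Suppose that \eqref{top} holds, so that $\phi_q^\delta(x)\le\epsilon\delta^2$. Let $t\in(0,1]$. Test this inequality with a displacement of length $t\delta$ along $-\nabla f(x)$, and then along a leftmost eigenvector of $\nabla^2f(x)$ on which the slope of $f$ is nonpositive. This gives
\[
\|\nabla f(x)\|\le\epsilon/t+\calO(t),\qquad-\lambda_{\min}[\nabla^2f(x)]\le2\epsilon/t^2+\calO(t).
\]
Take $t=\epsilon^{1/3}$. The first two derivatives of $f$ and $g$ differ by at most $K\td$, so (a) is impossible for small $\td$.

(b) Let $s=\gamma(t)-x$. Then $\|s\|\le t$ and $\|s-t\tau\|\le Kt^2/2$. By Taylor's theorem, for some $x'$ between $x$ and $x+s$,
\begin{align*}
\DT_q(x,s)&=\td\big[\psi(x)-\psi(x+s)\big]+\frac{\nabla^{q+1}f(x')[s]^{q+1}}{(q+1)!}\\
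&\ge\big(c'-\calO(t)\big)\td t+\big(L'-\calO(t+\td)\big)\frac{t^{q+1}}{(q+1)!}.
\end{align*}
Choose $\lambda\in(0,1)$ with $\lambda^qc'L'^{\,q-1}>cL^{q-1}$. There is $t_0\in(0,1]$, independent of $\td$, such that for $0<t\le t_0$ and small $\td$,
\[
\phi_q^t(x)\ge\lambda\Big[c'\td t+\frac{L't^{q+1}}{(q+1)!}\Big]
\ge\lambda\Big(\frac{c'L'^{\,q-1}}{cL^{q-1}}\Big)^{1/q}\epsilon\,\frac{t^q}{q!}>\epsilon\,\frac{t^q}{q!}.
\]
The second inequality is \eqref{inf} with $(c',L')$ in place of $(c,L)$. This settles the case $\delta\le t_0$. If $\delta>t_0$, then $\phi_q^\delta(x)\ge\lambda L't_0^{q+1}/(q+1)!$, which exceeds $\epsilon$ for small $\td$.
\end{proof}

We say that $g$ \emph{confines to} a set $U$ if, for some $\sigma>0$, case (a) holds at every $x\notin U$. Our valleys are first built with quartic growth, which AS.2 does not allow. The next lemma, proved in the appendix, corrects this without creating approximate minimizers far away. A radial change of variables is also used to control distant points in \cite{CDHS}; here it must in addition almost preserve the Lipschitz constant.

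\begin{lemma}\label{l:tame}
Let $q\ge3$, $K\ge2$ and $\nu>0$. Let $g_0$ be smooth on $\R^n$, with
\[
\|\nabla^\ell g_0(x)\|\le K(1+\|x\|)^{4-\ell}\quad(1\le\ell\le q+2),\qquad
\|\nabla g_0(x)\|\ge\|x\|/K\quad\text{for }\|x\|\ge K.
\]
There is a smooth map $\Phi(x)=\lambda(\|x\|)\,x$, equal to the identity for $\|x\|\le2K$, such that $g=g_0\circ\Phi$ satisfies
\[
\sup\|\nabla^{q+1}g\|\le\sup\|\nabla^{q+1}g_0\|+\nu,\qquad\|\nabla g(x)\|\ge\frac1{2K}\quad\text{for }\|x\|\ge K.
\]
The derivatives of $g$ of orders $2$ to $q+2$ are bounded in terms of $q$, $K$ and $\nu$ only.
\end{lemma}

We also need a slowly varying cutoff. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\zeta\in(0,1]$, let $\chi(x)=\chi_0(\zeta\log\|x\|)$, with $\chi(0)=1$. Then $\|\nabla^\ell\chi(x)\|=\calO(\zeta\|x\|^{-\ell})$ for $\ell\ge1$. For a polynomial $G$ of degree $q+1$, Leibniz's rule therefore gives
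\begin{equation}\label{cutoff}
\sup\|\nabla^{q+1}(\chi G)\|\le\|\nabla^{q+1}G\|+\calO(\zeta),
\end{equation}
with a constant depending only on $q$ and the norms of the derivatives of $G$ at the origin.

We now build a valley whose floor is a flat torus, and on which the Taylor remainder is nearly maximal in every direction of a balanced set. The difficult case is that of even $q$, where the remainder is odd and cannot be maximal in all directions.

\begin{lemma}\label{l:torus}
Let $q\ge3$ and $\rho\in(0,1]$. There exist a $\rho$-balanced set $\calD\subset\R^m$, a smooth action $\theta\mapsto R_\theta$ of $\T^m$ by orthogonal maps of some $\R^n$, and a point $x_*$ such that $\theta\mapsto R_\theta x_*$ is an isometric embedding, whose image $V$ has the following property. For every $\nu\in(0,\frac12)$ and every sufficiently thin tubular neighbourhood $U$ of $V$, there is a smooth invariant function $g$ such that
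\begin{itemize}
\item[(i)] $g$ is bounded below, has bounded derivatives of orders $2$ to $q+2$, and confines to $U$;
\item[(ii)] $\|\nabla^{q+1}g\|\le1+\nu$ on $\R^n$;
\item[(iii)] for $x\in U$ and $v\in\calD$, the curve $t\mapsto R_{tv}x$ has constant speed within $\nu$ of $1$, and its unit tangent $\tau$ at $x$ satisfies $\nabla^{q+1}g(x)[\tau]^{q+1}\ge1-\nu$.
\end{itemize}
If $q$ is odd, one may take $n=4$.
\end{lemma}

\begin{proof}
\emph{The torus.} For an integer $k\ge0$ chosen below, let $m=k+2$ and $n=4k+4$. Identify $\R^n$ with $\mathbb C^{2k+2}$, writing $x=(y_1,y_2,z_1,w_1,\dots,z_k,w_k)$. The element $(\alpha_1,\alpha_2,\theta_1,\dots,\theta_k)$ of $\T^m$ acts by
\[
y_l\mapsto e^{\mathrm i\alpha_l}y_l,\qquad z_j\mapsto e^{\mathrm i\theta_j}z_j,\qquad w_j\mapsto e^{2\mathrm i\theta_j}w_j .
\]
Let $V$ be the zero set of the invariant quartic
\[
Q(x)=\sum_{l=1}^2\big(|y_l|^2-1\big)^2+\sum_{j=1}^k\Big[\big(|z_j|^2-\tfrac23\big)^2+|r_j|^2\Big],\qquad r_j=w_j-\tfrac{\sqrt3}4z_j^2 .
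\]
This set is a single orbit, on which the action is free. On $V$ we have $|y_l|=1$ and $|z_j|^2+4|w_j|^2=1$, so the parametrization from any $x_*\in V$ is isometric.

The derivative of $Q$ along the vector $(y,z,2w)$ is
\[
4\sum_l|y_l|^2\big(|y_l|^2-1\big)+4\sum_j\Big[|z_j|^2\big(|z_j|^2-\tfrac23\big)+|r_j|^2\Big].
\]
Since $|w_j|^2\le2|r_j|^2+|z_j|^4$, this is at least $\|x\|^2$ minus a constant. Thus $\|\nabla Q(x)\|\ge\|x\|/4$ for large $x$. At a critical point of $Q$, every $r_j$ vanishes. If the point is not in $V$, then some $y_l$ or some pair $(z_j,w_j)$ is zero, and the Hessian has a negative eigenvalue. By compactness, $Q$ confines to every neighbourhood of $V$.

\emph{The directions.} We next find $\calD$ and an invariant homogeneous polynomial $P$ of degree $q+1$ such that
\begin{equation}\label{Pprop}
|P(x)|\le\|x\|^{q+1}\ \text{ on }\R^n,\qquad
P\Big(\frac d{dt}R_{tv}x\Big|_{t=0}\Big)=1\ \text{ for }x\in V,\ v\in\calD .
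\end{equation}
If $q$ is odd, take $k=0$, $P(x)=\|x\|^{q+1}$ and the set \eqref{planar}.

If $q$ is even, note that the intervals $[\frac3{5k},\frac3{5k}+\frac25]$, $k\ge1$, cover $(0,1]$. We may thus choose $k$ and $\varphi$ with $\rho^2=\frac25\cos^2\varphi+\frac3{5k}$. With $e_j$ the coordinate vectors of $\R^k$, let
\[
\calD=\Big\{\Big(\sqrt{2/5}\cos\varphi,\ \pm\sqrt{2/5}\sin\varphi,\ \sqrt{3/5}\,e_j\Big):1\le j\le k\Big\}.
\]
Each element has inner product $\rho^2$ with the average of $\calD$, so $\calD$ is $\rho$-balanced. Define
\[
C(z,w)=\frac{3\sqrt3}2\,\mathrm{Im}(z^2\overline w),\qquad
P(x)=\frac52\Big(\frac53\Big)^{3/2}\|x\|^{q-4}\,\|y\|^2\sum_{j=1}^kC(z_j,w_j).
\]
We have $|C(z,w)|\le(|z|^2+|w|^2)^{3/2}$, and the maximum of $s(1-s)^{3/2}$ on $[0,1]$ is $\frac25(\frac35)^{3/2}$. This gives the first part of \eqref{Pprop}. On $V$, a direct calculation gives $C(\mathrm i\theta_jz_j,2\mathrm i\theta_jw_j)=\theta_j^3$, and the second part follows.

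\emph{The function.} By \eqref{Pprop} and continuity, if $U$ is thin enough then the speeds in (iii) are within $\nu$ of $1$ and $P(\tau)\ge1-\nu$. Recall that $\nabla^{q+1}P[\tau]^{q+1}=(q+1)!\,P(\tau)$.

If $q\ge4$, let $g_0=\chi P/(q+1)!+MQ$, and note that $\nabla^{q+1}Q=0$. Using \eqref{cutoff}, choose $\zeta$ such that $\chi=1$ on $U$ and $\|\nabla^{q+1}g_0\|\le1+\nu/2$. Since $\chi P$ has compact support, $g_0$ then confines to $U$ for large $M$.

If $q=3$, let $g_0=(\|x\|^2-2)^2/24+\nu Q/48$. Then $1\le\nabla^4g_0[\tau]^4\le1+\nu/2$ for all unit $\tau$. This $g_0$ is a strictly convex function of $(|y_1|^2,|y_2|^2)$. At a critical point with positive semidefinite Hessian, its partial derivative with respect to $|y_l|^2$ is zero if $y_l\ne0$ and nonnegative if $y_l=0$. These are the optimality conditions on the nonnegative quadrant, so the point lies in $V$. As above, $g_0$ confines to $U$.

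In both cases $g_0$ is invariant and bounded below. It satisfies the assumptions of Lemma~\ref{l:tame} for some $K$ so large that the ball of radius $K$ contains $U$. That lemma, applied with $\nu/2$, gives $g$.
\end{proof}

\subsection{The optimal probability of success}

\begin{theorem}\label{th:lower}
Let $q=1$ or $q\ge3$, and let $L$, $c$ and $\eta$ be positive. There exist a dimension $n$ and positive constants $L_1,\dots,L_{q-1}$, $\Gamma$ and $\kappa$ such that the following holds for all sufficiently small $\td$ and all $\tf\ge\kappa\vartheta_*$. For every algorithm, whatever its number of evaluations, there is a problem satisfying AS.1--AS.4 on which its output satisfies \eqref{top} with probability at most $p(c)+\eta$. One may take $n=2$ if $q=1$, and $n=4$ if $q\ge3$ is odd.
\end{theorem}

\begin{proof}
We may assume that $c<2$. Choose $c_1\in(\max[1,c],2)$ with $p(c_1)\le p(c)+\eta/2$, and let $\rho=\min[1,\sqrt{c_1^2-1}]$. We construct problems $f_\omega$, $\omega\in\T^m$, with two properties:
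\begin{itemize}
\item the evaluations do not depend on $\omega$;
\item for each fixed $(x,\delta)$, \eqref{top} holds for a set of $\omega$ of relative volume at most $p(c)+\eta$.
\end{itemize}
The output of any algorithm is then independent of $\omega$, and the theorem follows by averaging over a uniformly distributed $\omega$.

Suppose first that $q=1$. Apply Lemma~\ref{l:osc} to $c_1$, $\eta/2$ and the set \eqref{planar}. With $\Lambda=\td\sup\|\nabla^2u\|/L$, let
\[
f_\omega(x)=\td\Lambda\,u(x/\Lambda+\omega),\qquad\overline f=0,\qquad\overline{\nabla f}=\td b .
\]
The gradient of $f_\omega$ is $L$-Lipschitz and within $\td$ of $\td b$. Also $|f_\omega|\le\kappa\td^2$ for a constant $\kappa$, so AS.1--AS.4 hold with $\Gamma=1$ for small $\td$. At each $x$, we have $\|\nabla f_\omega(x)\|=c_1\td>c\td$ for a set of $\omega$ of relative volume at least $1-p(c)-\eta$.

Suppose now that $q\ge3$. Take $V$ and $\calD$ from Lemma~\ref{l:torus}, and apply Lemma~\ref{l:osc} to $c_1$, $\eta/2$ and $\calD$. Choose $\nu\in(0,\frac12)$ so small that
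\[
c'=\frac{c_1}{(1+\nu)(1+2\nu)}\quad\text{and}\quad L'=\frac{1-\nu}{1+2\nu}\,L
\qquad\text{satisfy}\qquad c'L'^{\,q-1}>cL^{q-1}.
\]
For $x$ near $V$, define $\Theta(x)\in\T^m$ by requiring $R_{\Theta(x)}x_*$ to be the point of $V$ nearest to $x$. The map $\Theta$ is smooth and satisfies $\Theta(R_\theta x)=\Theta(x)+\theta$. Its Jacobian $\Theta'$ has norm $1$ on $V$, and hence at most $1+\nu$ on a tubular neighbourhood $U_1$. Let $\chi_V:\R^n\to[0,1]$ be smooth, supported in $U_1$, and equal to $1$ on a tubular neighbourhood $U$ thin enough for Lemma~\ref{l:torus}. Let $g$ be the function given by that lemma. For a positive integer $J$, define
\[
\psi_\omega(x)=\frac{\chi_V(x)\,u(J\Theta(x)+\omega)}{(1+2\nu)J},\qquad
B(x)=\frac{\chi_V(x)\,\Theta'(x)^Tb}{1+2\nu},
\]
both extended by zero outside $U_1$. We fix $J$ so large that
\[
\|\nabla\psi_\omega-B\|\le\frac{1+\nu+\sup|u|\,\sup\|\nabla\chi_V\|/J}{1+2\nu}\le1 .
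\]
We then rescale, setting
\[
\widehat g(x)=\frac{L\Lambda^{q+1}}{1+2\nu}\,g(x/\Lambda),\qquad
\widehat\psi_\omega(x)=\Lambda\,\psi_\omega(x/\Lambda),\qquad
f_\omega=\widehat g+\td\widehat\psi_\omega ,
\]
where $\Lambda\ge1$ is so large that $\|\nabla^\ell\widehat\psi_\omega\|\le1$ for $2\le\ell\le q+1$ and all $\omega$. None of these choices depends on $\td$. For small $\td$, Lemma~\ref{l:torus}(ii) gives $\|\nabla^{q+1}f_\omega\|\le L$. By Lemma~\ref{l:torus}(i), the rest of AS.2 and AS.3 hold with constants independent of $\td$ and $\omega$. The evaluations
\[
\overline f=\widehat g,\qquad\overline{\nabla f}(x)=\nabla\widehat g(x)+\td B(x/\Lambda),\qquad
\overline{\nabla^\ell f}=\nabla^\ell\widehat g\quad(2\le\ell\le q)
\]
do not depend on $\omega$, and they satisfy AS.4 if we take $\kappa=\Lambda\sup|u|$.

Fix $x$ and write $y=x/\Lambda$. If $y\notin U$, then \eqref{top} fails for every $\omega$ and $\delta$ by Lemma~\ref{l:valley}(a). If $y\in U$, then for a set of $\omega$ of relative volume at least $1-p(c)-\eta$ there is $v\in\calD$ with $\nabla u(J\Theta(y)+\omega)=-c_1v$. For such $\omega$,
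\[
\frac d{dt}\psi_\omega(R_{tv}y)\Big|_{t=0}=-\frac{c_1}{1+2\nu}.
\]
The function $\widehat g$ is constant along $t\mapsto R_{tv}x$, and the curvature of this curve is bounded independently of $y\in U$. By Lemma~\ref{l:torus}(iii), its arclength parametrization satisfies case (b) of Lemma~\ref{l:valley} for $\widehat g$ and $\widehat\psi_\omega$, with the above $c'$ and $L'$. Hence \eqref{top} fails for every $\delta$. In both cases the threshold on $\td$ is independent of $x$ and $\omega$.
\end{proof}

If $c<2$, we may choose $\eta<1-p(c)$, and then every deterministic algorithm fails on one of these problems. It remains to show that accurate function values cannot lower the threshold below $c=1$. We use the familiar device of hiding a direction in a space of high dimension (see, for instance, \cite{CDHS,Jin}).

\begin{theorem}\label{th:dimension}
Let $q=1$ or $q\ge3$, $L>0$ and $c\in(0,1)$. There exist positive constants $L_1,\dots,L_{q-1}$, $\Gamma$, $\kappa$ and $\vartheta_0$ such that the following holds for all $n$, all $\td\le\vartheta_0$ and all $\tf>0$. For every algorithm making at most $N$ evaluations, there is a problem in dimension $n$ satisfying AS.1--AS.4 on which its output satisfies \eqref{top} with probability at most
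\[
\frac\kappa n\Big(2+\frac\td\tf\Big)^N .
\]
\end{theorem}

\begin{proof}
We take $\kappa\ge1$, so we may assume that $n\ge2$. In this proof $x_i$ denotes the $i$-th coordinate of $x$. Let $f_i(x)=g(x)-\td\sin x_i$ for $1\le i\le n$. An evaluation returns the derivatives of $g$, together with $g(x)$ plus the multiple of $2\tf$ nearest to $-\td\sin x_i$. This satisfies AS.4 and allows at most $2+\td/\tf$ answers at each point. Once its random numbers are fixed, an algorithm thus has at most $(2+\td/\tf)^N$ possible outputs. It suffices to choose $g$ so that each $(x,\delta)$ satisfies \eqref{top} for at most $\kappa$ indices $i$, and to average over $i$.

If $q=1$, take $g(x)=L\|x\|^2/4$ and $\Gamma=1$. Then AS.2 and AS.3 hold for small $\td$. If $\|\nabla f_i(x)\|\le c\td$, then $\|x\|\le4\td/L$. For small $\td$ this gives $\cos x_i\ge(1+c)/2$, and hence $x_i\ge(1-c)\td/L$. At most $16/(1-c)^2$ indices qualify.

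Let $q\ge3$ and let $\nu>0$ be small. Put $S(x)=\sum_jx_j^{q-1}$. Then $\|\nabla^\ell S(x)\|\le(q-1)!\,\|x\|^{q-1-\ell}$ for $\ell\le q-1$, so all the constants below are independent of $n$. Define $g_0=M\varrho^2$, where $M=1$ and $\varrho=\|x\|^2-1$ if $q=3$, and $\varrho=\|x\|^2-1+\chi S/(2M)$ if $q\ge4$. In the latter case,
\[
g_0=M(\|x\|^2-1)^2+\chi\,(\|x\|^2-1)S+\frac{\chi^2S^2}{4M}.
\]
Note that $|S(\tau)|\le1$ for unit $\tau$. Using \eqref{cutoff}, we take $\zeta$ small and then $M\ge1$ large, so that $I\preceq\nabla^2\varrho\preceq3I$ and
\[
\sup\frac{\|\nabla^{q+1}g_0\|}{(q+1)!}\le1+\nu,\qquad
\frac{\nabla^{q+1}g_0(x)[\tau]^{q+1}}{(q+1)!}\ge S(\tau)-\nu\quad(\|x\|\le2,\ \|\tau\|=1).
\]
These properties also hold for $q=3$. Since $\varrho(0)=-1$ and $\nabla\varrho(0)=0$, we have
\[
\tfrac12\|x\|^2\le\varrho(x)+1\le\tfrac32\|x\|^2,\qquad\|x\|\le\|\nabla\varrho(x)\|\le3\|x\|.
\]
It follows that $\|\nabla g_0(x)\|\ge2\|x\|$ for $\|x\|\ge2$, and that
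\[
\nabla^2g_0=2M\big(\nabla\varrho\nabla\varrho^T+\varrho\nabla^2\varrho\big)\preceq-\tfrac12I\qquad\text{for }\|x\|\le\tfrac14 .
\]
Apply Lemma~\ref{l:tame} to $g_0$, and multiply the result by $L/((q+1)!(1+3\nu))$ to obtain $g$. For small $\td$, the functions $f_i$ satisfy AS.2 and AS.3 with constants independent of $n$. By Lemma~\ref{l:valley}(a), \eqref{top} can hold only if $\frac14<\|x\|<2$.

Fix such an $x$. The level set of $\varrho$ through $x$ is a compact hypersurface whose points have norms between $\frac17$ and $4$. Thus $g$ is constant on it, and its geodesics have curvature at most $3/\frac17=21$. Let $w$ be its unit normal at $x$. All but at most $5/\nu^2$ indices satisfy both $|w_i|\le\nu$ and $|x_i|\le\nu$. For such an index, let $\tau$ be the normalized projection of the $i$-th coordinate vector onto $w^\perp$. Then $\tau_i\ge\sqrt{1-\nu^2}$, so that
\[
S(\tau)\ge(1-\nu^2)^{(q-1)/2}-\nu^2,\qquad\tau_i\cos x_i\ge\sqrt{1-\nu^2}\,\cos\nu .
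\]
The geodesic in the direction $\tau$ therefore satisfies case (b) of Lemma~\ref{l:valley} for $\psi(x)=-\sin x_i$, with constants $c'\to1$ and $L'\to L$ as $\nu\to0$. Since $c<1$, we may fix $\nu$ so that the lemma applies. We then take $\kappa=5/\nu^2$.
\end{proof}

Several consequences are worth recording. First, the interval $1<c<2$ is not an effect of a limited budget. In Theorem~\ref{th:lower} the evaluations carry no information on $\omega$, so a successful run cannot be told from an unsuccessful one, and repetition is useless. For $q=3$, the probability of success leaves $0$, passes $1/\sqrt2$ and reaches $1$ when the tolerance is about $1.36$, $1.53$ and $1.72$ times $(L^2\td)^{1/3}$.

Second, the two terms of \eqref{source} are of different natures. The term $\td^{1/q}$ binds every algorithm whose cost is independent of the dimension, for every $\tf>0$. The term $\tf^{1/(q+1)}$ can be removed when the problem's constants are known. As $\tf$ goes from $\tf\ll\vartheta_*$ to $\tf\gg\vartheta_*$, the limiting tolerance that such algorithms can guarantee moves only from $\es$ to $2^{1/q}\es$.

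Third, consider $q=1$ with $\tf=\td$, as in the round-off model of \cite{BGMT}. Here $\tf\gg\vartheta_*$, so the law \eqref{law} applies. A gradient norm of $c\td$ can be guaranteed for every $c>2$, whereas \eqref{source} suggests a limit of order $\sqrt{\td}$. For $1<c\le\sqrt2$, the optimal probability is the square root of the bound $1-c^{-2}$ recalled in the introduction.

\section{Conclusions and Perspectives}\label{s:concl}

We have determined the optimal probability of reaching a tolerance near the noise floor, at order one and at all orders above two, in the limit of small noise and with known problem constants. When function values are sufficiently noisy, the single function \eqref{law} describes all these orders. When their noise is positive but sufficiently small, it is replaced, at dimension-independent cost, by a jump at $c=1$.

Three questions remain. At order two, the Taylor model at a minimizer is convex, so valleys of minimizers do not restrict the radius and our examples do not apply. When $\tf$ is comparable to $\vartheta_*$, our theorems place the threshold for guaranteed success between $c=1$ and $c=2$ but do not locate it. Finally, we do not know whether the same constants can be reached without knowledge of $L$.

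\appendix
\section{Proof of Lemma~\ref{l:tame}}

Fix a smooth convex function $A:\R\to\R$ with $A=0$ on $(-\infty,1]$ and $A'=\frac12$ on $[2,\infty)$. Let $h\in(0,1]$ satisfy $e^{1/h}\ge2K$. For $r=\|x\|>0$, put
\[
t=h\log r,\qquad\lambda=\exp\big(-A(t)/h\big),\qquad\Phi(x)=\lambda x,
\]
and let $\Phi(0)=0$. Then $\Phi$ is the identity for $r\le2K$, so we need only consider $r\ge1$. There $\frac12(t-2)\le A(t)\le\frac12t$, and hence
\begin{equation}\label{lambda}
r^{-1/2}\le\lambda\le\min\big[1,\,e^{1/h}r^{-1/2}\big].
\end{equation}
The Jacobian $\Phi'=\lambda\big(I-A'(t)\,xx^T/r^2\big)$ has its eigenvalues in $[\lambda/2,\lambda]$. In particular $\lambda r$ increases with $r$. For $r\ge K$ we thus have $\|\Phi(x)\|\ge K$ and
\[
\|\nabla g(x)\|\ge\frac\lambda2\,\|\nabla g_0(\Phi(x))\|\ge\frac{\lambda^2r}{2K}\ge\frac1{2K}.
\]

From now on, the constants in $\calO(\cdot)$ depend only on $q$ and $K$. The $\ell$-th derivative of $\log\|x\|$ has norm $\calO(r^{-\ell})$. The function $s\mapsto A(hs)/h$ has first derivative $A'(hs)$, and its higher derivatives are $\calO(h)$. Consequently
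\[
\|\Phi^{(\ell)}(x)\|=\calO\big(\lambda r^{1-\ell}(A'(t)+h)\big)\qquad(2\le\ell\le q+2).
\]
By the chain rule, $\nabla^\ell g(x)$ is a sum of terms $\nabla^kg_0(\Phi(x))[\Phi^{(\ell_1)},\dots,\Phi^{(\ell_k)}]$ with $\ell_1+\dots+\ell_k=\ell$. Since $\lambda r\ge1$, we have $\|\nabla^kg_0(\Phi(x))\|=\calO((\lambda r)^{4-k})$. There is one term with $k=\ell$, and every other term has some $\ell_i\ge2$. Therefore
\begin{equation}\label{chain}
\|\nabla^\ell g(x)\|\le\lambda^\ell\,\|\nabla^\ell g_0(\Phi(x))\|+\calO\big(\lambda^4r^{4-\ell}(A'(t)+h)\big).
\end{equation}

For $\ell=q+1\ge4$, the last term is $\calO(e^{-4A(t)/h}A'(t)+h)$. Since $A\ge0$, we have $A'^2\le2A\sup A''$, so this term is $\calO(\sqrt h)$ uniformly in $t$. We fix $h$ so that it is at most $\nu$, which gives the bound on $\nabla^{q+1}g$. Finally, the right-hand side of \eqref{chain} is $\calO(\lambda^4r^{4-\ell})$, which is $\calO(e^{4/h}r^{2-\ell})$ by \eqref{lambda}. This is bounded for $2\le\ell\le q+2$. \qed

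\end{document}
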